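# A lower bound for relatively strongly monotone generalized complementarity problems with a known nonlinear function g

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many evaluations of $f$ are needed to solve the generalized complementarity problem GCP$(f,g)$ when $g$ is completely known. The functions are Lipschitz continuous and relatively strongly monotone with condition number $\kappa$, and $g$ has bi-Lipschitz distortion at most $\chi\le\kappa$. The extragradient method reaches relative error $\varepsilon$ in $O(\kappa\chi\ln(\chi/\varepsilon))$ evaluations, and in $O(\kappa\ln(1/\varepsilon))$ evaluations if $g$ is affine. We show that the extra factor $\chi$ is essentially unavoidable. For $\chi$ above an absolute constant, $\varepsilon\le1/9$, and a suitable very large dimension, we construct a $C^\infty$ function $g$ for which every randomized method needs at least $\kappa\chi e^{-C\sqrt{\ln\chi}}\ln(1/\varepsilon)$ evaluations. This holds even if each evaluation returns all derivatives of $f$. No bound on second derivatives is imposed. Thus the optimal dimension-free exponent of $\kappa$ is 2, whereas it is 1 for affine $g$.

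**Keywords** Generalized complementarity problem · Relatively strongly monotone functions · Descent algorithm · Oracle complexity · Lower bound

## 1 Introduction

Given $C^1$ functions $f,g:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(f,g)$ asks for a point $x^*$ with

$$f(x^*)\ge0,\qquad g(x^*)\ge0,\qquad \langle f(x^*),g(x^*)\rangle=0. \tag{1.1}$$

In the terminology of Tawhid et al. (2018, Definition 2.1), $f$ and $g$ are *relatively strongly monotone* with modulus $\mu>0$ if

$$\langle f(x)-f(x'),g(x)-g(x')\rangle\ge\mu\|x-x'\|^2\quad\text{for all }x,x'. \tag{1.2}$$

When $f$ and $g$ are also Lipschitz continuous, we put

$$\kappa=\frac{\operatorname{Lip}(f)\operatorname{Lip}(g)}{\mu},\qquad \chi=\operatorname{Lip}(g)\operatorname{Lip}(g^{-1}).$$

We call $\kappa$ the condition number and $\chi$ the distortion of $g$. Inequality (1.2) gives $1\le\chi\le\kappa$.

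### 1.1 Example applications

The two functions in (1.1) often have very different costs. In an implicit complementarity problem, $g(x)=x-W(x)$ may come from an explicit formula for an obstacle, while $f$ requires a simulation. A similar situation occurs in hidden monotone variational inequalities, where a known model maps parameters to outputs and the operator is expensive (D'Orazio et al. 2025). We therefore treat every operation on $g$ as free and count only queries to $f$. A lower bound in this model also holds when operations on $g$ are charged.

### 1.2 Motivation and outline

Tawhid et al. (2018) treat GCP$(f,g)$ by passing to the function $h=f\circ g^{-1}$. Their descent algorithm uses the Jacobian of $g$ but only values of $f$. They report experiments suggesting linear convergence, and they propose quasi-Newton and conjugate gradient versions. We ask how fast any such improvement can be.

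The passage to $h$ has a price, since the condition number of $h$ can be as large as $\kappa\chi$. For affine $g$ this price is avoidable: the extragradient method can be run in the original variables, with condition number $\kappa$. One might expect full knowledge of a nonlinear $g$ to give the same saving. Our main result shows that it does not. The dimension-free bounds are as follows.

| Known function $g$ | Queries to $f$ | Reference |
|---|---|---|
| Affine, any distortion | $O(\kappa\ln(1/\varepsilon))$ suffice | Standard, Proposition 2.1 |
| Distortion at most $\chi$ | $O(\kappa\chi\ln(\chi/\varepsilon))$ suffice | Standard, Proposition 2.1 |
| A suitable $g$ of distortion at most $\chi$ | $\kappa\chi e^{-C\sqrt{\ln\chi}}\ln(1/\varepsilon)$ are necessary, for large $\chi\le\kappa$ and $\varepsilon\le1/9$ | Theorem 4.1 |

The closest earlier results concern ordinary strongly monotone problems. For upper bounds see Korpelevich (1976), Tseng (1995) and Nesterov and Scrimali (2011). For lower bounds linear in $\kappa$ see Diakonikolas (2020) and Zhang et al. (2022). The rates of D'Orazio et al. (2025) are expressed through the conditioning of the transformed operator. We know of no earlier lower bound that is superlinear in $\kappa$ when $g$ is known.

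Non-Euclidean geometry can also obstruct acceleration in minimization. See Dragomir et al. (2022), Criscitiello and Boumal (2022), and Aguirre and Ostrovskii (2026). Those results concern other problem classes and are not used here.

The difficulty is that one function $g$ must serve all the hard functions $f$. If $g$ were fitted to a particular hard problem, a method could read the solution from $g$. We construct a single change of coordinates adapted to every path in a large tree, and then hide one path in $f$.

The indexing of depths is that of a Fenwick tree (Fenwick 1994). The scalar building block is the Chen–Harker–Kanzow–Smale function $x+\sqrt{x^2+u^2}$ (see Chen and Harker 1993). Revealing a random chain one link at a time is a standard lower bound technique (Nemirovsky and Yudin 1983; Carmon et al. 2020). The new ingredient is the change of coordinates in Theorem 3.1.

Section 2 fixes the model and recalls the upper bounds. Section 3 constructs the coordinates, and Sect. 4 proves the lower bound.

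### 1.3 Examples of methods

The lower bound applies to each of the following. For $p>1$, write

$$\phi_p(a,b)=a+b-\|(a,b)\|_p,\qquad \Psi_p(x)=\tfrac12\sum_i\phi_p(f_i(x),g_i(x))^2.$$

*Example 1* Algorithm 4.1 of Tawhid et al. (2018), with any GCP function, parameters and line search.

*Example 2* Gradient, conjugate gradient, quasi-Newton and Newton methods for $\Psi_p$ or any other merit function formed from $f(x)$ and $g(x)$.

*Example 3* The projection method $g(x^{k+1})=(g(x^k)-\tau f(x^k))_+$, based on the fixed point formulation of general variational inequalities (Noor 1988; Pang and Yao 1995), and its extragradient and momentum variants.

## 2 Preliminaries

Norms are Euclidean, $e_v$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. Given a point $x$ and a direction $\dot x$, a dot denotes the directional derivative. For example, $\dot f=\nabla f(x)\dot x$.

Multiplying $f$ and $g$ by positive constants does not change (1.1), so we normalize both Lipschitz constants.

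**Definition 2.1** Let $1\le\chi\le\kappa$.

(a) $\mathcal G_\chi$ is the set of $C^1$ functions $g:\mathbb R^n\to\mathbb R^n$, in any dimension, with
$$\chi^{-1}\|x-x'\|\le\|g(x)-g(x')\|\le\|x-x'\|.$$

(b) $\mathcal F_\kappa(g)$ is the set of $1$-Lipschitz $C^1$ functions $f$ that satisfy (1.2) with $\mu=1/\kappa$.

**Definition 2.2** A *method* may depend arbitrarily on $g,\kappa,\chi$ and $\varepsilon$. It chooses query points in $\mathbb R^n$ adaptively. A query returns the germ of $f$ at that point, which determines its value and all existing derivatives. The method *succeeds* if its output $\hat x$ satisfies
$$\|\hat x-x^*\|\le\varepsilon\|x^*\|.$$
A randomized method is a probability distribution over methods.

**Lemma 2.1** *Let $f,g$ be $C^1$ and let $l,\mu>0$.*

(a) *If $\|\dot g\|\ge l\|\dot x\|$ for all $x,\dot x$, then $g$ is a diffeomorphism of $\mathbb R^n$ and $g^{-1}$ is $1/l$-Lipschitz.*

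(b) *If in addition $\langle\dot f,\dot g\rangle\ge\mu\|\dot x\|^2$ for all $x,\dot x$, then (1.2) holds.*

*Proof* Part (a) is Hadamard's global inverse theorem (see Ortega and Rheinboldt 1970). For (b), follow the curve $x(\tau)=g^{-1}((1-\tau)g(x')+\tau g(x))$. Along it $\dot g=g(x)-g(x')$. The left side of (1.2) therefore equals
$$\int_0^1\langle\dot f,\dot g\rangle\,d\tau\ge\mu\int_0^1\|\dot x\|^2d\tau\ge\mu\|x-x'\|^2.\qquad\square$$

The next result is a standard consequence of the extragradient analysis.

**Proposition 2.1** *Let $g\in\mathcal G_\chi$, $f\in\mathcal F_\kappa(g)$ and $0<\varepsilon\le1/2$. Then GCP$(f,g)$ has a unique solution. A deterministic method succeeds using $O(\kappa\chi\ln(\chi/\varepsilon))$ values of $f$. If $g$ is affine, $O(\kappa\ln(1/\varepsilon))$ values suffice.*

*Proof* Let $h$ be $L$-Lipschitz and $\mu$-strongly monotone. Its variational inequality on a nonempty closed convex set has a unique solution $z^*$. Let $\Pi$ be the projection onto the set. The extragradient step $\bar z=\Pi(z-\tau h(z))$, $z^+=\Pi(z-\tau h(\bar z))$ satisfies
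$$\|z^+-z^*\|^2\le\|z-z^*\|^2-(1-\tau^2L^2)\|z-\bar z\|^2-2\tau\mu\|\bar z-z^*\|^2.$$
For $\tau=1/(2L)$ the right side is at most $(1-3\mu/(8L))\|z-z^*\|^2$.

In general, apply this to $h=f\circ g^{-1}$ on $\mathbb R^n_+$, starting at $g(0)$, with $L=\chi$ and $\mu=1/\kappa$. Returning to the variable $x$ multiplies the error by at most $\chi$.

If $g(x)=Ax+b$, apply it to $h=A^Tf$ on $\{x:g(x)\ge0\}$, starting at $0$, with $L=1$ and $\mu=1/\kappa$. $\square$

## 3 Constructing the known function

Fix integers $K\ge2$ and $B\ge2$, and a number $\delta\in(0,1]$. Put

$$m=2^K,\qquad T=m^K,\qquad D=4Km,\qquad \omega=\frac1{2D},\qquad\Lambda=4D(2D+1).$$

In this section $X\lesssim Y$ means $X\le m^cY$ for an absolute constant $c$. In particular, $c$ is independent of $K$, $B$ and $\delta$.

Let $V$ be the set of words over $\{1,\dots,B\}$ of lengths $1,\dots,T$. We regard them as the nodes of a tree whose root has been removed. The length $|v|$ is the depth of $v$, and $v_j$ is the prefix of $v$ of length $j$. We write $v\preceq w$ if $v$ is a prefix of $w$, and $v\prec w$ if also $v\ne w$.

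**Theorem 3.1** *There is an absolute constant $c_0$ such that $S:=m^{c_0}\ge\Lambda$ and there are $C^\infty$ functions $F,G:\mathbb R^V\to\mathbb R^V$, depending on $K,B,\delta$, with the following properties.*

(i) *$\langle\dot F,\dot G\rangle\ge\|\dot x\|^2$ for all $x,\dot x$.*

(ii) *$\|\dot F\|\le S\|\dot x\|$ and $\|\dot G\|\le S\sqrt T\,\|\dot x\|$ for all $x,\dot x$.*

(iii) *For every leaf $\ell$ and all $x,\dot x$,*
$$\dot G_{\ell_1}^2+\sum_{j=2}^T(\dot G_{\ell_j}-\dot G_{\ell_{j-1}})^2+\dot G_{\ell_T}^2\le S^2\|\dot x\|^2.$$

(iv) *For every leaf $\ell$ and every $\tau\ge0$, as $\delta\to0$,*
$$G(\tau e_\ell)\to\tau\sum_{j=1}^Te_{\ell_j},\qquad F(\tau e_\ell)\to\Lambda\tau e_\ell.$$

Thus $G$ spreads one leaf coordinate over a path of length $T$, while its differences along every path have Lipschitz constant only $S=T^{o(1)}$. The rest of this section proves the theorem.

### 3.1 Depths and edges

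For $1\le j\le T$, the *level* $k(j)$ is the largest $k$ such that $m^k$ divides $j$. For $j<T$, let $j^-<j<j^+$ be the two multiples of $m^{k(j)+1}$ adjacent to $j$.

We call $(j,j^+)$ a *forward edge*. If $j^-\ge1$, we call $(j^-,j)$ a *return edge*. These are pairs of depths, and no pair is of both kinds. Levels increase along $j,j^+,j^{++},\dots$, so this sequence reaches $T$ in at most $K$ steps.

**Lemma 3.1**

(a) *Each depth lies in $[j,b]$ for at most $D$ edges $(j,b)$.*

(b) *Let $P:\{0,\dots,T\}\to\mathbb R$ satisfy $P(0)=0$. Put $\partial P(j)=P(j)-P(j^+)$ for $1\le j<T$, and $\partial P(T)=P(T)$. Then*
$$\sum_{\text{edges }(j,b)}(P(j)-P(b))^2+\sum_{j=1}^T(P(j)-P(j-1))^2\lesssim\sum_{i=1}^T(\partial P(i))^2.$$

*Proof* (a) Fix a level $k<K$. A depth lies in at most two closed intervals between consecutive multiples of $m^{k+1}$. Each such interval contains $m-1$ depths of level $k$, and each of these generates at most two edges, both within the interval. Summing over $k$ gives at most $4K(m-1)\le D$ edges.

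(b) The sequence $j,j^+,\dots,T$ consists of the numbers $m^k\lceil j/m^k\rceil$ with $0\le k\le K$. It contains $i$ exactly when $j\in J_i:=(i-m^{k(i)},i]$. Hence $P=\sum_i\partial P(i)1_{J_i}$.

Each difference $P(j)-P(b)$ is therefore a signed sum of at most $2(K+1)$ numbers $\partial P(i)$. A given $i$ occurs only if $[j,b]$ contains an endpoint of $J_i$. This happens for at most $2D$ edges and at most four consecutive pairs. The Cauchy–Schwarz inequality finishes the proof. $\square$

### 3.2 The functions and their relative monotonicity

Let $\xi_1,\xi_2,\dots$ be independent random variables with a common $C^\infty$ density supported in $[0,\delta]$. For a finite list $z$, let $\operatorname{mx}(z)$ and $\operatorname{sec}(z)$ be the expected largest and second largest of the numbers $z_i+\xi_i$.

Both functions are $C^\infty$, being convolutions. They exceed the corresponding order statistics of $z$ by an amount in $[0,\delta]$. Their directional derivatives are $\mathbb E\dot z_{i_1}$ and $\mathbb E\dot z_{i_2}$, where $i_1\ne i_2$ are the almost surely unique indices of the two largest perturbed entries.

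We define functions of $x\in\mathbb R^V$ recursively, starting at depth $T$. For a leaf $v$, put
$$t_v=\delta,\qquad s_v=M_v=(x_v^2+\delta^2)^{1/2},\qquad\zeta_v=\bar a_v=0.$$
For $|v|=j<T$, put
$$
\begin{aligned}
t_v&=\Big(\delta^2+\omega^2\sum_{z\succ v,\ |z|\le j^+}\zeta_z^2\Big)^{1/2},& s_v&=(x_v^2+t_v^2)^{1/2},\\
M_v&=\operatorname{mx}\big(s_v,(M_c)_c\big),&\zeta_v&=\operatorname{sec}\big(s_v,(M_c)_c\big),\\
\bar a_{v,b}&=\operatorname{mx}\big((a_w)_{w\succ v,\ |w|=b}\big),&\bar a_v&=\bar a_{v,j^+},
\end{aligned}\tag{3.1}
$$
where $c$ runs over the children of $v$ and $b>j$. At every node, put
$$u_v=(t_v^2+\bar a_v^2)^{1/2},\qquad R_v=(x_v^2+u_v^2)^{1/2}=(s_v^2+\bar a_v^2)^{1/2},\qquad a_v=x_v+R_v. \tag{3.2}$$
All these functions are $C^\infty$. Moreover $a_v>0$, and $t_v,s_v,u_v,R_v,M_v\ge\delta$.

Informally, $a_v$ copies the largest value below $v$ at depth $j^+$. The number $\zeta_v$ measures competition at $v$, and $t_v$ weakens the copying when it would pass through much competition.

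For each return edge $(j,b)$ and each node $v$ of depth $j$, let $\lambda_{v,b}=a_v-\bar a_{v,b}$. Define
$$\hat F_v=\begin{cases}x_v+\sum_b\lambda_{v,b},&|v|<T,\\ Dx_v,&|v|=T,\end{cases}\qquad\qquad\hat G=a+\frac xD, \tag{3.3}$$
where the sum is over the return edges $(|v|,b)$.

**Lemma 3.2** *For all $x,\dot x$,*
$$\|\dot s\|^2\le2\|\dot x\|^2\qquad\text{and}\qquad\langle\dot{\hat F},\dot{\hat G}\rangle\ge\frac{\|\dot x\|^2}{4D}.$$

*Proof* Jensen's inequality gives $\dot M_v^2+\dot\zeta_v^2\le\dot s_v^2+\sum_c\dot M_c^2$. Summing over $v$ yields $\|\dot\zeta\|\le\|\dot s\|$. By (3.1) and Lemma 3.1(a),
$$\|\dot t\|^2\le\omega^2D\|\dot\zeta\|^2\le\frac{\|\dot s\|^2}{4D},\qquad\|\dot s\|^2\le\|\dot x\|^2+\|\dot t\|^2.$$
Hence $\|\dot s\|^2\le2\|\dot x\|^2$ and $\|\dot t\|^2\le\|\dot x\|^2/(2D)$.

By (3.2), $2x_v=a_v-u_v^2/a_v$. Differentiating and multiplying by $\dot a_v$, we get
$$2\dot x_v\dot a_v=\dot a_v^2-\dot u_v^2+\Big(\frac{u_v}{a_v}\dot a_v-\dot u_v\Big)^2\ge\dot a_v^2-\dot{\bar a}_v^2-\dot t_v^2. \tag{3.4}$$
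We also have
$$2\dot\lambda_{v,b}\dot a_v=\dot a_v^2-\dot{\bar a}_{v,b}^2+\dot\lambda_{v,b}^2. \tag{3.5}$$

Put $E_j=\sum_{|v|=j}\dot a_v^2$ and $E_0=0$. Nodes of equal depth have disjoint sets of descendants, so $\sum_{|v|=j}\dot{\bar a}_{v,b}^2\le E_b$. Summing (3.4) and (3.5) gives
$$2\langle\dot{\hat F},\dot a\rangle\ge\sum_{j=1}^{T-1}\big[(E_j-E_{j^+})+(E_{j^-}-E_j)\big]+DE_T+\|\dot\lambda\|^2-\|\dot t\|^2.$$
When $j^-=0$ there is no return edge, and the inserted term $E_0-E_j$ is nonpositive.

For each of the $K$ levels, the sum telescopes to $-(m-1)E_T$. Since $D\ge K(m-1)$,
$$\langle\dot{\hat F},\dot a\rangle\ge\frac12\|\dot\lambda\|^2-\frac{\|\dot x\|^2}{4D}.$$
Each sum in (3.3) has at most $D$ terms, so
$$\langle\dot{\hat F},\dot x\rangle\ge\|\dot x\|^2-\sqrt D\,\|\dot\lambda\|\|\dot x\|\ge\frac12\|\dot x\|^2-\frac D2\|\dot\lambda\|^2.$$
Divide the last inequality by $D$ and add it to the preceding one. $\square$

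### 3.3 The Lipschitz estimates

The following lemma is the main step.

**Lemma 3.3** *For all $x,\dot x$ and every leaf $\ell$,*
$$\|\dot a\|^2\lesssim T\|\dot x\|^2,\qquad\|\dot\lambda\|^2\lesssim\|\dot x\|^2,\qquad\dot a_{\ell_1}^2+\sum_{j=2}^T(\dot a_{\ell_j}-\dot a_{\ell_{j-1}})^2\lesssim\|\dot x\|^2.$$

*Proof* **Step 1: Reduction to one column.** For each edge $(j,b)$ and each $v$ of depth $j$, draw a maximizing index $\pi_b(v)$ with the distribution it has in the definition of $\bar a_{v,b}$. Make these draws independently, and write $\pi(v)=\pi_{j^+}(v)$. Almost surely,
$$a_{\pi_b(v)}\ge a_z-\delta\quad\text{for all }z\succ v\text{ with }|z|=b. \tag{3.6}$$

Put
$$\theta_v=\bar a_v/R_v\in[0,1],\qquad\sigma_v=\dot x_v+(s_v/R_v)\dot s_v.$$
Then $\dot a_v=\sigma_v+\theta_v\dot{\bar a}_v$, and $\|\sigma\|\le3\|\dot x\|$ by Lemma 3.2.

Define $\alpha_v=\sigma_v$ at leaves and $\alpha_v=\sigma_v+\theta_v\alpha_{\pi(v)}$ elsewhere. For $w\succ v$, the variable $\alpha_w$ is independent of $\pi_b(v)$. Induction from the leaves therefore gives
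$$\dot a_v=\mathbb E\alpha_v,\qquad\dot\lambda_{v,b}=\mathbb E(\alpha_v-\alpha_{\pi_b(v)}).$$
By Jensen's inequality, it suffices to prove the corresponding bounds for $\alpha$ with any fixed indices satisfying (3.6).

Write $\alpha=\sum_w\sigma_wP_w$. Here $P_w(w)=1$. If repeated application of $\pi$ leads from $v$ to $w$ through $v=z^0,z^1,\dots,z^r=w$, then
$$P_w(v)=\theta_{z^0}\cdots\theta_{z^{r-1}}. \tag{3.7}$$
Otherwise $P_w(v)=0$.

Each $P_w$ has entries in $[0,1]$ and is supported on the prefixes of $w$. For each $v$, at most $K+1$ of the numbers $P_w(v)$ are nonzero. The Cauchy–Schwarz inequality gives $\|\alpha\|^2\le(K+1)T\|\sigma\|^2$, which proves the first bound.

Likewise, a difference of two entries of $\alpha$ involves at most $2(K+1)$ columns. The other two bounds will therefore follow from
$$\sum_{(v,b)}\big(P_w(v)-P_w(\pi_b(v))\big)^2\lesssim1,\qquad P_w(\ell_1)^2+\sum_{j=2}^T\big(P_w(\ell_j)-P_w(\ell_{j-1})\big)^2\lesssim1 \tag{3.8}$$
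for every $w$. The first sum is over the indices of $\lambda$.

Fix $w$ and let $d=|w|$. Put $P(j)=P_w(w_j)$ for $1\le j\le d$, and $P(j)=0$ otherwise. Also put
$$A_v=a_v+\delta,\qquad U_b=A_w^2+\omega^2\sum_{b<i\le d}\zeta_{w_i}^2\quad(0\le b\le d).$$

**Step 2: A pointwise bound.** We claim that
$$P(b)\lesssim\frac{A_w}{U_b}\min\{A_{w_b},\sqrt{U_b}\}\qquad(1\le b\le d). \tag{3.9}$$

Let $v$ be a node other than a leaf, and let $v'=\pi(v)$. By (3.6), $a_{v'}\le\bar a_v\le a_{v'}+2\delta\le2A_{v'}$. Consequently
$$u_v^2\ge\tfrac12A_{v'}^2+\omega^2\sum_{z\succ v,\ |z|\le|v'|}\zeta_z^2. \tag{3.10}$$
Furthermore,
$$\frac{u_v^2}{2R_v}\le R_v-|x_v|\le A_v\le3R_v,\qquad u_v\le R_v.$$
Substituting these inequalities into $\theta_v=\bar a_v/R_v$ gives
$$\theta_v\le\frac{8A_vA_{v'}}{u_v^2},\qquad\theta_v\le\frac{8A_{v'}}{u_v},\qquad\theta_v\le\frac{8A_v}{A_{v'}},\qquad\theta_v\le\frac{8A_{v'}}{A_v}. \tag{3.11}$$
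The first holds even with the constant 4, and the third then follows from (3.10).

The claim is trivial if $b=d$ or $P(b)=0$. Otherwise use (3.7), with $z^0=w_b$ and $1\le r\le K$. Summing (3.10) along this sequence gives $\sum_{i<r}u_{z^i}^2\ge U_b/2$. Choose $i<r$ for which $u:=u_{z^i}$ satisfies $u^2\ge U_b/(2K)$.

Apply the third bound of (3.11) to the factors before $z^i$, the first at $z^i$, and the fourth after $z^i$. The product telescopes to
$$P(b)\le8^KA_{w_b}A_w/u^2.$$
Alternatively, bound the earlier factors by 1 and use the second bound at $z^i$. This gives $P(b)\le8^KA_w/u$. Since $8^K=m^3$, (3.9) follows.

**Step 3: Summing the losses.** For an edge $e=(j,b)$ with $b\le d$, define
$$\beta_e=\begin{cases}1,&\pi_b(w_j)\ne w_b,\\1-\theta_{w_j},&\pi_b(w_j)=w_b\text{ and }e\text{ is a forward edge},\\0,&\pi_b(w_j)=w_b\text{ and }e\text{ is a return edge}.\end{cases}$$
We show that
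$$\beta_eA_{w_b}\le6(K+1)\max_{j\le i<b}\zeta_{w_i}. \tag{3.12}$$

At a leaf, $a_v\le2s_v$. At any other node, $a_v\le2s_v+\bar a_v\le3s_v+\max a_z$, where the maximum is over the descendants at depth $|v|^+$. Also $M_v\ge M_z\ge s_z\ge\delta$ whenever $v\preceq z$. Iterating at most $K$ times gives
$$A_z\le3(K+1)M_v\quad\text{whenever }v\preceq z. \tag{3.13}$$

Suppose first that $z=\pi_b(w_j)\ne w_b$. The paths to $z$ and $w_b$ separate at some $w_i$ with $j\le i<b$, through distinct children $c,c'$. By (3.6), $A_{w_b}\le2A_z$. Thus (3.13) yields
$$A_{w_b}\le6(K+1)\min\{M_c,M_{c'}\}\le6(K+1)\zeta_{w_i}.$$

Suppose next that $e$ is a forward edge and $\pi(w_j)=w_b$. With $v=w_j$, we have $1-\theta_v\le s_v/R_v$, and $A_{w_b}\le2R_v$ by (3.10). Hence
$$\beta_eA_{w_b}\le\min\{2s_v,A_{w_b}\}\le3(K+1)\min\{s_v,M_{w_{j+1}}\}\le3(K+1)\zeta_v.$$
This proves (3.12).

Put $Z_e=\omega^2\sum_{j\le i<b}\zeta_{w_i}^2$, so that $U_b+Z_e\le U_{j-1}$. By (3.9), (3.12) and $\beta_e\le1$,
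$$\beta_e^2P(b)^2\lesssim\frac{A_w^2\min\{Z_e,U_b\}}{U_b^2}\le2A_w^2\Big(\frac1{U_b}-\frac1{U_b+Z_e}\Big)\le2A_w^2\sum_{i=j}^b\Big(\frac1{U_i}-\frac1{U_{i-1}}\Big).$$
The terms of the last sum are nonnegative. By Lemma 3.1(a), each occurs for at most $D$ edges. Since $U_d=A_w^2$, we obtain
$$\sum_{e=(j,b),\ b\le d}\beta_e^2P(b)^2\lesssim1. \tag{3.14}$$

**Step 4: Proof of (3.8).** If $e=(j,j^+)$ and $j^+\le d$, then $\partial P(j)=-\beta_eP(j^+)$. Also $\partial P(d)=1$, and all other values of $\partial P$ vanish. By (3.14) and Lemma 3.1(b),
$$\sum_{\text{edges }(j,b)}(P(j)-P(b))^2+\sum_{j=1}^T(P(j)-P(j-1))^2\lesssim1. \tag{3.15}$$

A difference in the first sum of (3.8) vanishes unless $v=w_j$ for some $j\le d$. In that case it equals $P(j)-P(b)+\beta_eP(b)$ if $b\le d$, and $P(j)-P(b)$ if $b>d$. So (3.14) and (3.15) bound the first sum.

Finally, $P_w(\ell_j)=P(j)$ up to the length of the longest common prefix of $\ell$ and $w$, and $P_w(\ell_j)=0$ afterwards. This truncation adds at most one difference, of size at most 1. Thus (3.15) also bounds the second sum. $\square$

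*Proof of Theorem 3.1* Let $b_v=2+1/D$ at leaves and $b_v=2$ elsewhere. Set
$$F_v=4Db_v\hat F_v,\qquad G_v=\hat G_v/b_v.$$
Lemma 3.2 gives (i). Lemma 3.3 and (3.3) give (ii), for a sufficiently large absolute constant $c_0$.

At a leaf, $|\dot a_v|\le2|\dot x_v|$ and so $|\dot G_v|\le|\dot x_v|$. At every node, $|\dot G_v-\dot a_v/2|\le2|\dot x_v|$. Hence Lemma 3.3 also gives (iii).

As $\delta\to0$, the recursion converges pointwise to the one with $\delta=0$ and exact order statistics. At $x=\tau e_\ell$, induction from the leaves shows that this limiting recursion has
$$t=\zeta=0,\qquad s=\tau e_\ell,\qquad M_v=\tau1_{\{v\preceq\ell\}},\qquad a_v=2\tau1_{\{v\preceq\ell\}}.$$
Therefore $\lambda=0$ in the limit, and (iv) follows. $\square$

## 4 A lower bound for all algorithms

**Theorem 4.1** *There are absolute constants $C$ and $\chi_0$ with the following property. Let $\chi_0\le\chi\le\kappa$ and $0<\varepsilon\le1/9$. Then there are a dimension $n$, a $C^\infty$ function $g\in\mathcal G_\chi$ on $\mathbb R^n$, and a finite family of $C^\infty$ functions in $\mathcal F_\kappa(g)$ such that every randomized method making at most*
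$$\kappa\chi\,e^{-C\sqrt{\ln\chi}}\,\ln(1/\varepsilon) \tag{4.1}$$
*queries succeeds with probability at most $1/10$ on some member of the family. Each member has a solution with $f(x^*)=0$ and $g(x^*)>0$.*

We first define the family and then prove three lemmas.

**Parameters.** Let $K$ be the largest integer with $24S^3\sqrt T\le\chi$, where $S=2^{c_0K}$ and $T=2^{K^2}$. Choose $\chi_0$ large enough that $K\ge2$. Put
$$\gamma=\frac{6S^3\sqrt T}{\kappa}\le\frac14,\qquad q=\sqrt{1-2\gamma},\qquad\Theta=\frac\Lambda\gamma.$$
Let $I\ge1$ be the least integer with $q^I<3\varepsilon$, and put
$$H=2IT,\qquad\nu=\frac1{16\,\Theta\sqrt H\,S^2T},\qquad\eta=\frac{q^{2I}e^{-2/\nu}}{8\sqrt H},\qquad B=\lceil10H\eta^{-4}\rceil.$$
This choice is not circular, because $S$ and $\Lambda$ do not depend on $B$. The number $\delta$ will be chosen last.

**The function $g$.** Index the coordinates by the words over $\{1,\dots,B\}$ of lengths $1,\dots,H$. For each word $z$ of length $rT$, with $0\le r<2I$, the words $zv$ with $v\in V$ form a copy of $V$. These copies partition the coordinates. Let $f_0$ and $g_0$ act as $F$ and $G$ on each copy, and set
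$$g=g_0+\mathbf 1.$$
Properties (i) and (ii) of Theorem 3.1 hold for $f_0$ and $g$.

**The functions $f_\ell$.** Let $\ell$ be a word of length $H$. Write $y_j=(g_0(x))_{\ell_j}$ for $1\le j\le H$, and $y_0=0$. For $j\ge1$, let $c_j=q$ if $T$ divides $j-1$, and $c_j=1$ otherwise. Define
$$(Qy)_j=\tfrac12(1+c_{j+1}^2)\,y_j-c_jy_{j-1}. \tag{4.2}$$
The diagonal coefficient is $1-\gamma$ if $T$ divides $j$, and 1 otherwise.

Choose two $C^\infty$ functions on $\mathbb R$:

- a nondecreasing $\vartheta$ with $\vartheta'\le1$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[0,\infty)$;
- a nonnegative $1$-Lipschitz $\varrho$ that vanishes on $[-\eta,\eta]$ and satisfies $\varrho(t)\ge|t|-2\eta$.

Put
$$r_j=\Big(\sum_{i=j-1}^H\varrho(y_i)^2\Big)^{1/2},\qquad\varphi_j=\vartheta\Big(\nu\ln\frac{2r_j}{q^{2I}}\Big)\,\vartheta\Big(\nu\ln\frac{2\sqrt H}{\|g_0(x)\|}\Big). \tag{4.3}$$
The first factor is $0$ for $r_j\le\eta$ and $1$ for $r_j\ge q^{2I}/2$. The second is $1$ for $\|g_0(x)\|\le2\sqrt H$ and $0$ for $\|g_0(x)\|\ge1/\eta$. We use these values also where the logarithms are undefined. Then each $\varphi_j$ is $C^\infty$, and $1\ge\varphi_1\ge\dots\ge\varphi_H\ge0$.

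Finally, define
$$f_\ell(x)=f_0(x)+\Theta\Big(\sum_{j=1}^H\varphi_j\,(Qy)_j\,e_{\ell_j}-e_{\ell_1}\Big). \tag{4.4}$$

**Lemma 4.1** *For every $\delta$ and $\ell$, the function $\tilde g=g/(S\sqrt T)$ belongs to $\mathcal G_\chi$, and $\gamma f_\ell/(3S^2)$ belongs to $\mathcal F_\kappa(\tilde g)$.*

*Proof* Theorem 3.1(i) and (ii) give
$$S^{-1}\|\dot x\|\le\|\dot g\|\le S\sqrt T\|\dot x\|.$$
Since $S^2\sqrt T\le\chi$, Lemma 2.1(a) proves the first assertion.

Differentiating (4.4), we obtain
$$\dot f_\ell=\dot f_0+\Theta\sum_j\varphi_j(Q\dot y)_je_{\ell_j}+\mathcal R,\qquad\mathcal R=\Theta\sum_j\dot\varphi_j(Qy)_je_{\ell_j}. \tag{4.5}$$

We first bound $\mathcal R$. The derivative of the first factor in (4.3) has size at most $\nu\|\dot g\|/r_j$. It vanishes unless $r_j\ge\eta$, and then $|(Qy)_j|\le2(r_j+2\eta)\le6r_j$. The derivative of the second factor has size at most $\nu\|\dot g\|/\|g_0(x)\|$, and $|(Qy)_j|\le2\|g_0(x)\|$. Therefore
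$$\|\mathcal R\|\le8\nu\Theta\sqrt H\,\|\dot g\|=\frac{\|\dot g\|}{2S^2T}. \tag{4.6}$$

By (4.2),
$$\dot y_j(Q\dot y)_j\ge\tfrac12\big(c_{j+1}^2\dot y_j^2-c_j^2\dot y_{j-1}^2\big).$$
All partial sums of $\sum_j\dot y_j(Q\dot y)_j$ are thus nonnegative. Since the weights $\varphi_j$ are nonnegative and nonincreasing, summation by parts gives $\sum_j\varphi_j\dot y_j(Q\dot y)_j\ge0$. With (4.5) and (4.6), this yields
$$\langle\dot f_\ell,\dot g\rangle\ge\tfrac12\|\dot x\|^2. \tag{4.7}$$

The path to $\ell$ crosses $2I$ copies of $V$. The vector $Q\dot y$ is the sum of two vectors. One lists, in each copy, the first value of $\dot y$ and its consecutive differences. The other has entries $-\gamma\dot y_{rT}$ and $-q\dot y_{rT}$ in those positions $rT$ and $rT+1$ that lie in $\{1,\dots,H\}$. Since $\gamma^2+q^2\le1$, Theorem 3.1(iii) bounds the norm of each by $S\|\dot x\|$. Hence
$$\|\dot f_\ell\|\le\big(S+2\Theta S+\tfrac12\big)\|\dot x\|\le\frac{3S^2}{\gamma}\|\dot x\|.$$

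By Lemma 2.1(b) and (4.7), the rescaled pair has modulus $\gamma/(6S^3\sqrt T)=1/\kappa$. $\square$

Rescaling changes neither the solutions nor the information in a query. We therefore continue to work with $f_\ell$ and $g$.

**Lemma 4.2** *For sufficiently small $\delta$, the solution $x^\ell$ of GCP$(f_\ell,g)$ satisfies $f_\ell(x^\ell)=0$ and $g(x^\ell)>0$ for every $\ell$. Moreover,*
$$\|x^\ell-x^{\ell'}\|>\varepsilon\big(\|x^\ell\|+\|x^{\ell'}\|\big)\quad\text{whenever }\ell_{IT}\ne\ell'_{IT}. \tag{4.8}$$

*Proof* Put
$$\bar x^\ell=\sum_{r=0}^{2I-1}q^re_{\ell_{(r+1)T}},\qquad\bar y_j=q^r\quad\text{for }rT<j\le(r+1)T.$$
Apply Theorem 3.1(iv) on every copy of $V$, with $\tau=0$ on the copies that the path does not cross. As $\delta\to0$,
$$g_0(\bar x^\ell)\to\sum_j\bar y_je_{\ell_j},\qquad f_0(\bar x^\ell)\to\Lambda\bar x^\ell.$$

We have $\|\bar y\|\le\sqrt H$ and $\bar y_H-2\eta>q^{2I}/2$. Thus every $\varphi_j$ equals 1 at $\bar x^\ell$ when $\delta$ is small. By (4.2),
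$$Q\bar y=e_1-\gamma\sum_{r=0}^{2I-1}q^re_{(r+1)T}.$$
Since $\Theta\gamma=\Lambda$, it follows that $f_\ell(\bar x^\ell)\to0$.

The function $f_\ell\circ g^{-1}$ is continuous and strongly monotone, so $f_\ell$ has a zero $x^\ell$. Inequality (1.2), with $\mu=1/2$, gives
$$\|x^\ell-\bar x^\ell\|\le2S\sqrt T\,\|f_\ell(\bar x^\ell)\|\to0.$$
Consequently $g(x^\ell)\to\mathbf 1+\sum_j\bar y_je_{\ell_j}>0$. For small $\delta$, the point $x^\ell$ is therefore the unique solution.

All the vectors $\bar x^\ell$ have the same norm. If $\ell_{IT}\ne\ell'_{IT}$, then
$$\|\bar x^\ell-\bar x^{\ell'}\|^2\ge2\sum_{r=I-1}^{2I-1}q^{2r}\ge2q^{2I-2}\sum_{r=0}^{I-1}q^{2r}\ge q^{2I-2}\|\bar x^\ell\|^2\ge9\varepsilon^2\|\bar x^\ell\|^2.$$
There are finitely many words $\ell$, so one sufficiently small $\delta$ gives all the assertions. $\square$

Fix such a $\delta$.

**Lemma 4.3** *If $\ell$ is uniformly distributed, a deterministic method making at most $IT-2$ queries succeeds on GCP$(f_\ell,g)$ with probability at most $1/10$.*

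*Proof* For $1\le i\le H$, let $f_\ell^{(i)}$ be obtained from (4.3) and (4.4) by deleting all terms with index greater than $i$ from both sums. This function depends on $\ell$ only through the prefix $\ell_i$.

Call $x$ *$i$-quiet* if $\|g_0(x)\|>1/\eta$, or if $|y_j|<\eta$ for every $j\ge i$. Near such a point, $f_\ell=f_\ell^{(i)}$. Indeed, in the first case all weights vanish for both functions. In the second case $\varrho(y_j)=0$ for $j\ge i$. The deletion then leaves every $r_j$ unchanged, and $\varphi_j=0$ for $j>i$.

We may assume that the method makes exactly $N=IT-2$ queries. Extend it arbitrarily to all sequences of answers. Consider the simulated run in which the $k$th query $x^k$ is answered using $f_\ell^{(k+1)}$. In this run $x^k$ depends only on $\ell_k$, and the output depends only on $\ell_{N+1}$.

Condition on $\ell_k$. If $\|g_0(x^k)\|\le1/\eta$, then at most $\eta^{-4}$ coordinates of $g_0(x^k)$ have absolute value at least $\eta$. A given node of depth greater than $k$ is a prefix of $\ell$ with conditional probability at most $1/B$. Hence $x^k$ fails to be $(k+1)$-quiet with probability at most $\eta^{-4}/B$. If no such failure occurs, the simulated and actual runs coincide.

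By (4.8), all words for which a given output is successful have the same prefix of length $IT$. Since $N+1<IT$, the simulated output is successful with probability at most $1/B$. The actual success probability is therefore at most
$$\frac{N\eta^{-4}+1}{B}\le\frac{H\eta^{-4}}B\le\frac1{10}.\qquad\square$$

*Proof of Theorem 4.1* Take the rescaled functions of Lemma 4.1. Lemma 4.2 gives the assertion about their solutions. Averaging Lemma 4.3 over the random choices of a method shows that, with at most $IT-2$ queries, its success probability is at most $1/10$ for some $\ell$.

Since $\gamma\le1/4$, we have $\ln(1/q)\le2\gamma$. Since $\varepsilon\le1/9$, it follows that
$$I>\frac{\ln(1/(3\varepsilon))}{2\gamma}\ge\frac{\ln(1/\varepsilon)}{4\gamma}.$$
As $T\ge16$,
$$IT-2\ge\frac{IT}2\ge\frac{\kappa\sqrt T}{48S^3}\ln\frac1\varepsilon.$$

The maximality of $K$ gives $\chi<24\cdot2^{3c_0(K+1)+(K+1)^2/2}$. Hence $\sqrt T/(48S^3)\ge\chi\,2^{-O(K)}$. Finally, $\sqrt T\le\chi$ gives $K\le\sqrt{2\log_2\chi}$. So $IT-2$ is at least (4.1) for an absolute constant $C$. $\square$

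Let $\mathcal N(\kappa,\chi,\varepsilon)$ be the least $N$ such that, for every $g\in\mathcal G_\chi$, some randomized method with at most $N$ queries succeeds with probability at least $1/2$ on each $f\in\mathcal F_\kappa(g)$. Theorem 4.1 and Proposition 2.1 give the following.

**Corollary 4.1** *As $\chi\to\infty$, uniformly in $\kappa\ge\chi$ and $0<\varepsilon\le1/9$,*
$$\mathcal N(\kappa,\chi,\varepsilon)=\kappa\,\chi^{1+o(1)}\ln(1/\varepsilon).$$
*In particular, when no separate bound on the distortion is imposed,*
$$\mathcal N(\kappa,\kappa,\varepsilon)=\kappa^{2+o(1)}\ln(1/\varepsilon).$$

The same bound applies to minimizing the generalized Fischer–Burmeister merit function.

**Corollary 4.2** *In Theorem 4.1, let $p>1$ and suppose also that $\varepsilon\le(2-2^{1/p})/(8\kappa)$. Then the theorem remains true with the success criterion $\Psi_p(\hat x)\le\varepsilon^4\Psi_p(0)$.*

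*Proof* We use two standard estimates (cf. Kanzow and Fukushima 1996; Tseng 1996). Let $r=\min\{f(x),g(x)\}$, taken componentwise. The vectors $f(x)-r$ and $g(x)-r$ are nonnegative and complementary, so
$$\langle f(x)-r-f(x^*),\,g(x)-r-g(x^*)\rangle\le0.$$
By (1.2) and the normalization, $\|x-x^*\|\le2\kappa\|r\|$.

Next, $|\phi_p(a,b)|\ge(2-2^{1/p})|\min\{a,b\}|$. To see this, assume $a\le b$. If $a\ge0$, then $\phi_p(a,b)\ge\phi_p(a,a)$. If $a<0$, then $\phi_p(a,b)\le a$.

Finally, $\phi_p$ is $2$-Lipschitz in each variable. Together these facts give
$$\frac{2-2^{1/p}}{2\kappa}\|x-x^*\|\le\sqrt{2\Psi_p(x)}\le4\|x-x^*\|. \tag{4.9}$$
The new criterion therefore implies
$$\|\hat x-x^*\|\le\frac{8\kappa\varepsilon^2}{2-2^{1/p}}\|x^*\|\le\varepsilon\|x^*\|.\qquad\square$$

**Remark 4.1** In the hard problems, $\nabla g$ is everywhere nonsingular, and (4.9) shows that $\Psi_p$ has bounded level sets. They thus satisfy the hypotheses of the global convergence result of Tawhid et al. (2018, Corollary 4.3) for $\phi_p$. Their solutions are also unique and strictly complementary.

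**Remark 4.2** With $\tau=1/\kappa$, each step of the projection method in Example 3 multiplies $\|g(x^k)-g(x^*)\|^2$ by at most $1-\kappa^{-2}$. It therefore succeeds in $O(\kappa^2\ln(\kappa/\varepsilon))$ queries. By Corollary 4.1, this elementary method is optimal up to a factor $\kappa^{o(1)}$ when only $\kappa$ is prescribed.

## Final remarks

For Lipschitz continuous, relatively strongly monotone problems of unrestricted dimension, passing from $(f,g)$ to $f\circ g^{-1}$ is optimal in the worst case up to a factor $\chi^{o(1)}$. Complete knowledge of $g$ removes the cost of its distortion when $g$ is affine. For a general nonlinear $g$, almost all of that cost remains, whatever merit function or local information about $f$ is used.

The result is a worst-case bound and makes no prediction about small test problems. We leave three questions open.

- The upper and lower bounds differ by a factor $e^{O(\sqrt{\ln\chi})}$. Can it be reduced to a power of $\ln\chi$, or to a constant?
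- Our dimension is exponential in a polynomial of $\kappa\ln(1/\varepsilon)$. Does the same bound hold in polynomial dimension?
- We impose no bound on second derivatives. How does the complexity depend on Lipschitz constants for $\nabla f$ and $\nabla g$?
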